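# Existence without a Majorant in Stabilizable Infinite Horizon Optimal Control Problems: A Necessary and Sufficient Condition for All but Countably Many Discount Rates

Claude

*Autonomous unpublished manuscript*

**Abstract** We study discounted optimal control problems in weighted Sobolev spaces. The dynamics are affine in the control and of linear growth. The integrand is convex in the control, has growth of order $p$, and may be unbounded in both directions. In place of a state majorant or a uniform tail condition, we assume that the system is stabilizable relative to some discount rate. For all but countably many larger rates we prove three statements. A functional that is bounded below is weakly sequentially lower semicontinuous. An optimal solution exists if and only if the value is finite and reacts at most linearly to a small norm penalty. If the value stays finite under a small norm reward, all optimal trajectories obey an exponential majorant belonging to the state space. Examples show that neither the countable exceptional set nor stabilizability can be omitted.

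**Keywords** Infinite horizon · Optimal control · Existence theorem · Weighted Sobolev spaces · Weak lower semicontinuity · Stabilizability

## 1 Introduction

Existence theory for infinite horizon problems goes back to Brock and Gale [1], Baum [2], Magill [3] and Balder [4]. Its specific difficulty is that a minimizing sequence may postpone a gain to ever later times, so that the gain is lost in the limit. The general theorems exclude this by hypothesis. Balder requires strong uniform integrability of the negative parts of the discounted integrand $f_0$. Dmitruk and Kuz'kina [5] introduced the weaker tail condition

$$\liminf_{T\to\infty}\ \inf_{T'>T}\ \inf_{(x,u)}\int_T^{T'}f_0(t,x(t),u(t))\,dt\ge 0. \tag{1}$$

Besov [6] proved existence under Balder's local hypotheses, with (1) required only on a sublevel set. See also [7, 8].

In weighted Sobolev spaces, Pickenhain, Lykina and Wagner [9] obtained weak lower semicontinuity for weights decaying faster than every exponential. Lykina [10] admitted an arbitrary density $\nu$, at the price of a state constraint

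$$|x(t)|\le\beta(t),\qquad \beta\in L_p(\mathbb R^+,\nu). \tag{2}$$

She pointed out that a model may not indicate how to choose $\beta$, and that an artificial choice can change the solution. This leaves two questions. When is the problem solvable without (2)? When is there a majorant that does no harm?

We answer both for stabilizable systems and all but countably many discount rates. Whereas (2) demands that *every* trajectory grow slowly, stabilizability demands that slow growth be *possible* from every state reached. Under the convexity and growth assumptions of Sect. 2, and outside a countable set of rates, we prove the following.

- Boundedness from below implies weak sequential lower semicontinuity (Theorem 3.1).
- Solvability is equivalent to a one-sided Lipschitz condition on the optimal value (Theorem 4.1).
- If the functional dominates a positive multiple of the $p$th power of the norm, up to a constant, then all optimal trajectories satisfy (2) with an explicit $\beta$ (Theorem 4.2).

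The last result extends to the formulation of [5, 6], where no state space is prescribed. Our theorems cover problems in which (1) fails on every sublevel set above the infimum. They do not contain those of [4–6], which need no stabilizability and, in [4, 6], allow more general dynamics.

Several earlier ideas are related to ours. For indefinite linear-quadratic problems, the link between finiteness and solvability is the subject of the theory of Willems [11] and Yakubovich [12]. For nonnegative integrands, stabilizability was used for existence by Sakamoto [13] and for exponential estimates by Gaitsgory, Grüne and Thatcher [14]. Our estimate for minimizers is an analogue at infinite time of the higher integrability theorem of Giaquinta and Giusti [15]. Gaining compactness for most parameter values from monotonicity is in the spirit of Struwe [16]. The new step is to average the stabilized continuations of a process over all switching times, at two different discount rates. This controls cancellations in the integrand without any algebraic structure.

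Section 2 states the problem. Section 3 contains the lower semicontinuity result and Sect. 4 the existence theorems. Section 5 treats a resource allocation model, Sect. 6 gives counterexamples, and Sect. 7 concludes.

## 2 Preliminaries

### 2.1 Definitions and Notations

We write $\mathbb R^+=[0,\infty[$ and $\theta^+=\max\{\theta,0\}$. A *density* is a positive, continuous, integrable function $\nu$ on $\mathbb R^+$. The space $L_p^n(\mathbb R^+,\nu)$ consists of the measurable functions $x:\mathbb R^+\to\mathbb R^n$ with $\int_0^\infty|x|^p\nu\,dt<\infty$. The space $W_p^{1,n}(\mathbb R^+,\nu)$ consists of the locally absolutely continuous functions with $x,\dot x\in L_p^n(\mathbb R^+,\nu)$. We put $\nu_\rho(t)=e^{-\rho t}$. Integrals are Lebesgue integrals unless stated otherwise.

**Definition 2.1** A sequence $(x_k,u_k)$ *converges locally* to $(x,u)$ if, on every bounded interval, $x_k\to x$ uniformly and $u_k\rightharpoonup u$ weakly in $L_1$.

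### 2.2 Infinite Horizon Optimal Control Problem

Let $U\subset\mathbb R^m$ be nonempty, closed and convex. Let $1<p<\infty$; if $U$ is bounded, we also allow $p=1$. Let $X(t)\subset\mathbb R^n$ be closed sets, with $X(0)$ compact. A pair $(x,u)$ is *feasible* if $x$ is locally absolutely continuous, $u$ is locally $p$-integrable, and

$$\dot x=f(t,x,u):=A(t,x)+B(t,x)u,\quad u(t)\in U\quad\text{a.e.},\qquad x(t)\in X(t)\quad\forall t\ge0. \tag{3}$$

The main case is $X(0)=\{x_0\}$ with no state constraint, that is, $X(t)=\mathbb R^n$ for $t>0$. Put

$$w(\xi,v):=\begin{cases}1+|\xi|^p,&U\text{ bounded},\\ 1+|\xi|^p+|v|^p,&U\text{ unbounded}.\end{cases}$$

We impose the following assumptions on the dynamics and on the integrand $r:\mathbb R^+\times\mathbb R^n\times U\to\mathbb R$.

**Assumption 2.1** *The functions $A,B,r$ are continuous, $r(t,\xi,\cdot)$ is convex, and a feasible pair exists.*

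**Assumption 2.2** *There is $K\ge1$ such that $|r(t,\xi,v)|\le Kw(\xi,v)$ and $|f(t,\xi,v)|^p\le Kw(\xi,v)$ for all $t\ge0$, $\xi\in X(t)$, $v\in U$.*

**Assumption 2.3** (Stabilizability) *There are $\rho_0,\kappa>0$ with the following property. For every feasible pair $(x,u)$ and every $s\ge0$, some feasible pair $(x^s,u^s)$ coincides with $(x,u)$ on $[0,s]$ and satisfies*

$$\int_s^\infty e^{-\rho_0(t-s)}w(x^s(t),u^s(t))\,dt\le\kappa\big(1+|x(s)|^p\big). \tag{4}$$

Along a given pair we abbreviate

$$w(t)=w(x(t),u(t)),\qquad g_\theta(t)=r(t,x(t),u(t))+\theta w(t).$$

For $\rho>0$ and $\theta\in\mathbb R$ let

$$N_\rho(x,u):=\int_0^\infty w\,\nu_\rho\,dt,\qquad J_{\rho,\theta}(x,u):=\int_0^\infty g_\theta\,\nu_\rho\,dt.$$

By Assumption 2.2, a feasible pair belongs to $W_p^{1,n}(\mathbb R^+,\nu_\rho)\times L_p^m(\mathbb R^+,\nu_\rho)$ exactly when $N_\rho<\infty$, and then $J_{\rho,\theta}$ is finite. A set of feasible pairs is bounded in this space exactly when $N_\rho$ is bounded on it.

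**Definition 2.2** The *admissible set* $\mathcal A_\rho$ consists of the feasible pairs with $N_\rho<\infty$. Problem $(P_{\rho,\theta})$ is to minimize $J_{\rho,\theta}$ on $\mathcal A_\rho$. Its *value* and the *critical penalty* are

$$V(\rho,\theta):=\inf_{\mathcal A_\rho}J_{\rho,\theta},\qquad \theta_*(\rho):=\inf\{\theta\in\mathbb R: V(\rho,\theta)>-\infty\}.$$

*Remark 2.1*

(a) The problem of interest is $(P_{\rho,0})$. The parameter $\theta$ adds a norm penalty or, if negative, a norm reward. We set $\Theta=\mathbb R$ for bounded $U$ and $\Theta=[0,\infty[$ otherwise. For $\theta\in\Theta$ the integrand $r+\theta w$ is convex in the control.

(b) Assumption 2.3 gives $V<+\infty$ for $\rho\ge\rho_0$. The value is nondecreasing in $\theta$, and $V(\rho,K)\ge0$. Hence $\theta_*(\rho)\in[-\infty,K]$.

(c) The inequality $\theta>\theta_*(\rho)$ is equivalent to the coercivity estimate $J_{\rho,\theta}\ge\varepsilon N_\rho-C$ on $\mathcal A_\rho$, for some $\varepsilon,C>0$.

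**Lemma 2.1** *Suppose there is no state constraint. Assumption 2.3 holds in each of the following cases.*

(a) *$U$ is bounded, $f(\cdot,\cdot,v_0)\equiv0$ for some $v_0\in U$, and $\rho_0>0$ is arbitrary.*

(b) *$f=A\xi+Bv$ with constant matrices, $U=\mathbb R^m$, and $(A-\frac{\rho_0}{p}I,B)$ is stabilizable.*

(c) *$f=A_0\xi+\sum_i v_iA_i\xi$ with constant matrices, $U$ is bounded, and a trajectory in $L_p^n(\mathbb R^+,\nu_{\rho_0})$ issues from every point of $\mathbb R^n$.*

*Proof* In case (a) use the control $v_0$. In case (b) use a stabilizing linear feedback.

In case (c), for each unit initial vector there are a control and a time $T\ge1$ with $e^{-\rho_0T}|x(T)|^p<1/2$. The same choice works for nearby vectors, so finitely many choices cover the unit sphere. By homogeneity they can be applied repeatedly. Each stage has bounded length and at least halves $e^{-\rho_0t}|x(t)|^p$. Within a stage this quantity grows by at most a fixed factor. Summing a geometric series gives (4). □

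The next lemma collects the finite horizon facts that we need.

**Lemma 2.2** *Let Assumptions 2.1 and 2.2 hold, and let $\nu$ be a density. Every sequence of feasible pairs $(x_k,u_k)$ with bounded $\int_0^\infty w\nu\,dt$ has a locally convergent subsequence. The limit $(x,u)$ of any such subsequence is feasible and satisfies $\int_0^\infty w\nu\,dt<\infty$. Along that subsequence,*

$$\int_0^Tb\,(r+\theta w)(t,x,u)\,dt\le\liminf_{k\to\infty}\int_0^Tb\,(r+\theta w)(t,x_k,u_k)\,dt \tag{5}$$

*for all $T>0$, all $\theta\in\Theta$ and all continuous $b:[0,T]\to\mathbb R^+$.*

*Proof* On $[0,T]$ the functions $u_k$ and $\dot x_k$ are bounded in $L_p$. If $U$ is bounded, they are bounded in $L_\infty$ by Gronwall's inequality. Weak compactness, the Arzelà–Ascoli theorem and a diagonal argument give a locally convergent subsequence.

Since $A(t,x_k)$ and $B(t,x_k)$ converge locally uniformly, we can pass to the limit in the integrated state equation. The constraints persist because $X(t)$ is closed and $U$ is closed and convex.

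We use Ioffe's theorem [17] in the following form. Let $h:[0,T]\times\mathbb R^n\times\mathbb R^m\to\,]-\infty,\infty]$ be lower semicontinuous and convex in its last variable. Then $\int_0^Th(t,x,u)\,dt$ is lower semicontinuous along every locally convergent sequence for which the negative parts of $h(\cdot,x_k,u_k)$ are uniformly integrable.

Take $h=b(r+\theta w)$ for $v\in U$ and $h=\infty$ otherwise. Choose $v_0\in U$ and $d>0$ such that $U$ contains the closed ball of radius $d$ about $v_0$ in its affine hull. For $v\in U$ put $\lambda=d/(1+|v-v_0|)$. Convexity gives

$$\lambda h(t,\xi,v)\ge(1+\lambda)h(t,\xi,v_0)-h\big(t,\xi,v_0-\lambda(v-v_0)\big).$$

Hence $h\ge-C(1+|v|)$ for bounded $\xi$. The negative parts are therefore uniformly integrable, and (5) follows. Applying Ioffe's theorem to $w\nu$ and letting $T\to\infty$ shows that $\int_0^\infty w\nu\,dt$ is finite for the limit. □

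## 3 Lower Semicontinuity Result

**Theorem 3.1** *Let Assumptions 2.1–2.3 hold.*

(a) *The function $\rho\mapsto\theta_*(\rho)-2\kappa K\rho$ is nonincreasing on $[\rho_0,\infty[$. Consequently, the left limit $\theta_*(\rho-)\ge\theta_*(\rho)$ exists for $\rho>\rho_0$, and the set*

$$E:=\{\rho>\rho_0:\ \theta_*(\rho-)>\theta_*(\rho)\}$$

*is at most countable.*

(b) *Let $\rho>\rho_0$, $\theta\in\Theta$ and $\theta\ge\theta_*(\rho-)$. Then $J_{\rho,\theta}$ is lower semicontinuous along every bounded, locally convergent sequence in $\mathcal A_\rho$. In particular, it is weakly sequentially lower semicontinuous on $\mathcal A_\rho$.*

(c) *Let $\rho>\rho_0$, $\rho\notin E$ and $\theta\in\Theta$. If $J_{\rho,\theta}$ is bounded below on $\mathcal A_\rho$, then the conclusions of* (b) *hold.*

The proof uses two lemmas and the following notation. We write $(\rho',\theta')\prec(\rho,\theta)$ if $\rho'\ge\rho_0$ and

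$$\delta:=\rho-\rho'>0,\qquad \gamma:=\theta-\theta'-L\delta>0,\qquad\text{where } L:=\kappa(K+\theta^+). \tag{6}$$

For $\delta>0$ and $T\ge0$ put

$$a_T(t):=e^{\delta\min\{t,T\}}.$$

The weight $a_T\nu_\rho$ discounts at the rate $\rho'$ until time $T$, and at the rate $\rho$ afterwards.

**Lemma 3.1** *Let Assumptions 2.1–2.3 hold, let $(\rho',\theta')\prec(\rho,\theta)$, and suppose $V':=V(\rho',\theta')>-\infty$. Then, for every pair in $\mathcal A_\rho$ and every $T\ge0$,*

$$\int_0^\infty a_Tg_\theta\nu_\rho\,dt\ \ge\ V'+\gamma\int_0^\infty a_Tw\nu_\rho\,dt+L\delta\int_0^Ta_Tw\nu_\rho\,dt. \tag{7}$$

*Proof* The given pair need not belong to $\mathcal A_{\rho'}$, but each continuation $(x^s,u^s)$ does. Since $r+\theta'w\le(K+\theta^+)w$, inequality (4) gives

$$V'\le J_{\rho',\theta'}(x^s,u^s)\le\int_0^se^{-\rho't}g_{\theta'}(t)\,dt+Le^{-\rho's}w(s). \tag{8}$$

The right-hand side involves only the given pair. We integrate it against the probability density $\delta e^{-\delta(s-T)}$ on $[T,\infty[$. Observe that

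$$e^{-\rho't}\int_{\max\{t,T\}}^\infty\delta e^{-\delta(s-T)}\,ds=a_T(t)\nu_\rho(t).$$

Fubini's theorem applies because $a_T$ is bounded and $N_\rho<\infty$. It yields

$$V'\le\int_0^\infty a_Tg_{\theta'}\nu_\rho\,dt+L\delta\int_T^\infty a_Tw\nu_\rho\,dt.$$

Substituting $g_{\theta'}=g_\theta-(\gamma+L\delta)w$ proves (7). □

**Lemma 3.2** *Let Assumptions 2.1 and 2.2 hold, let $\nu$ be a density, and let $\theta\in\Theta$. Suppose that, for some $\delta,C>0$,*

$$\int_0^\infty a_Tg_\theta\nu\,dt\ge-C \tag{9}$$

*for all $T\ge0$ and all feasible pairs with $\int_0^\infty w\nu\,dt<\infty$. Then $J:=\int_0^\infty g_\theta\nu\,dt$ is lower semicontinuous along every locally convergent sequence of feasible pairs with bounded $\int_0^\infty w\nu\,dt$.*

*Proof* The function $b_T:=1-e^{-\delta T}a_T$ is continuous, takes values in $[0,1]$, and vanishes on $[T,\infty[$. By (9), every member of the sequence satisfies

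$$J\ge\int_0^Tb_Tg_\theta\nu\,dt-Ce^{-\delta T}.$$

Let $(x,u)$ be the limit. Lemma 2.2 gives

$$\liminf_{k\to\infty}J(x_k,u_k)\ge\int_0^Tb_T\,(r+\theta w)(t,x,u)\,\nu\,dt-Ce^{-\delta T}.$$

As $T\to\infty$ we have $b_T\to1$ pointwise. The right-hand side therefore tends to $J(x,u)$ by dominated convergence. □

*Proof of Theorem 3.1* **Step 1.** Taking $T=0$ in (7) shows that

$$(\rho',\theta')\prec(\rho,\theta),\quad V(\rho',\theta')>-\infty\quad\Longrightarrow\quad V(\rho,\theta)>-\infty. \tag{10}$$

Let $\rho_0\le\rho'<\rho$ and $c:=\theta_*(\rho')+2\kappa K(\rho-\rho')$. For (a) we must show $\theta_*(\rho)\le c$. This is clear if $c\ge K$.

Otherwise take any $\theta\in\,]c,K[$ and choose $\theta'$ with

$$\theta_*(\rho')<\theta'<\theta-2\kappa K(\rho-\rho').$$

Since $L\le2\kappa K$, implication (10) applies and gives $\theta_*(\rho)\le\theta$. Letting $\theta\downarrow c$ proves monotonicity. A monotone function has at most countably many discontinuities, so (a) follows.

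**Step 2.** We claim that

$$\theta>\theta_*(\rho-)\quad\Longrightarrow\quad V(\rho',\theta')>-\infty\ \text{ for some }(\rho',\theta')\prec(\rho,\theta). \tag{11}$$

Indeed, fix $\theta'\in\,]\theta_*(\rho-),\theta[$. For $\rho'<\rho$ sufficiently close to $\rho$, both $\theta_*(\rho')<\theta'$ and (6) hold.

**Step 3.** Under the hypotheses of (b), let $(x_k,u_k)\to(x,u)$ locally, with $N_\rho(x_k,u_k)\le C$. For each $\varepsilon>0$, statement (11) and Lemmas 3.1 and 3.2 apply at $(\rho,\theta+\varepsilon)$. Thus

$$J_{\rho,\theta}(x,u)\le J_{\rho,\theta+\varepsilon}(x,u)\le\liminf_{k\to\infty}J_{\rho,\theta}(x_k,u_k)+\varepsilon C.$$

Letting $\varepsilon\downarrow0$ proves the first assertion of (b).

A weakly convergent sequence is bounded. By Lemma 2.2, each of its subsequences has a locally convergent subsequence, whose limit must be the weak limit. This proves the second assertion.

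Finally, the hypotheses of (c) give $\theta\ge\theta_*(\rho)=\theta_*(\rho-)$, so (b) applies. □

## 4 An Existence Theorem

### 4.1 A Necessary and Sufficient Condition

**Theorem 4.1** *Let Assumptions 2.1–2.3 hold. Let $\rho>\rho_0$ lie outside the at most countable set $E$, and let $\theta\in\Theta$. The following statements are equivalent.*

(i) *Problem $(P_{\rho,\theta})$ has an optimal solution.*

(ii) *$V(\rho,\theta)$ is finite and $V(\rho,\theta+\varepsilon)-V(\rho,\theta)=O(\varepsilon)$ as $\varepsilon\downarrow0$.*

(iii) *Some minimizing sequence is bounded in $W_p^{1,n}(\mathbb R^+,\nu_\rho)\times L_p^m(\mathbb R^+,\nu_\rho)$.*

*They hold whenever $\theta>\theta_*(\rho)$. Thus, for $\theta\ne\theta_*(\rho)$, the problem has a solution if and only if its value is finite.*

*Proof* If $(x,u)$ is optimal, then

$$0\le V(\rho,\theta+\varepsilon)-V(\rho,\theta)\le\varepsilon N_\rho(x,u).$$

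Hence (i) implies (ii).

Under (ii), there is $C$ such that for each small $\varepsilon>0$ some admissible pair satisfies

$$J_{\rho,\theta}+\varepsilon N_\rho\le V(\rho,\theta)+C\varepsilon.$$

This pair has $N_\rho\le C$ and $J_{\rho,\theta}\le V(\rho,\theta)+C\varepsilon$. Hence (iii) holds.

Under (iii), the value is finite because $|J_{\rho,\theta}|\le(K+|\theta|)N_\rho$. Lemma 2.2 provides a subsequence converging locally to an admissible pair. That pair is optimal by Theorem 3.1(c).

If $\theta>\theta_*(\rho)$, every minimizing sequence is bounded by Remark 2.1(c). If $\theta<\theta_*(\rho)$, the value is $-\infty$. □

*Remark 4.1* Other densities are covered by a change of time. Given $\nu$, put

$$\psi(t)=\ln\int_0^\infty\nu\,ds-\ln\int_t^\infty\nu\,ds.$$

The family $\dot\psi e^{-\rho\psi}$ contains a constant multiple of $\nu$ at $\rho=1$, and it becomes exponential in the time $\tau=\psi(t)$. In this time the bound on $f$ holds on bounded intervals, which suffices for Lemma 2.2. Theorems 3.1 and 4.1 therefore hold for this family, provided Assumption 2.3 holds in the time $\tau$.

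### 4.2 The Majorant as a Conclusion

**Theorem 4.2** *Let Assumptions 2.1–2.3 hold and let $\theta\in\Theta$. Suppose that $V(\rho',\theta')>-\infty$ for some $(\rho',\theta')\prec(\rho,\theta)$. With the notation (6), put*

$$M:=\frac{V(\rho,\theta)-V(\rho',\theta')}{\gamma},\qquad R:=\max_{\xi\in X(0)}|\xi|.$$

*Then $(P_{\rho,\theta})$ has an optimal solution, and the following hold.*

(a) *Every admissible pair with $J_{\rho,\theta}\le V(\rho,\theta)+\eta$ satisfies*

$$\int_T^\infty w\nu_\rho\,dt\le Me^{-\delta T}+\frac\eta\gamma,\qquad T\ge0.$$

(b) *Every optimal solution satisfies $N_{\rho'}\le M$ and*

$$|x(t)|\le\beta(t):=(R^p+pKM)^{1/p}\,e^{\rho't/p}. \tag{12}$$

*The function $\beta$ belongs to $W_p^1(\mathbb R^+,\nu_\rho)$.*

(c) *Let $V_T$ be the infimum, over the feasible pairs, of the finite horizon cost*

$$\int_0^Tg_\theta\nu_\rho\,dt+Le^{-\rho T}\big(1+|x(T)|^p\big).$$

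*Then $0\le V_T-V(\rho,\theta)\le Ce^{-\delta T}$, with $C$ independent of $T$.*

*Remark 4.2* By (11), a suitable $(\rho',\theta')$ exists whenever $\rho>\rho_0$ and $\theta>\theta_*(\rho-)$. For $\rho\notin E$ this is just the coercivity of Remark 2.1(c).

*Proof* Inequality (7) with $T=0$ bounds the minimizing sequences. Lemmas 2.2, 3.1 and 3.2 then give a solution. Write $V=V(\rho,\theta)$.

**Step 1.** Consider a pair as in (a). Comparison with its continuation $(x^s,u^s)$ gives

$$V\le\int_0^sg_\theta\nu_\rho\,dt+Le^{-\rho s}w(s).$$

Consequently,

$$\int_s^\infty g_\theta\nu_\rho\,dt\le\eta+Le^{-\rho s}w(s).$$

Since $a_T(t)=1+\int_0^{\min\{t,T\}}\delta e^{\delta s}\,ds$, Fubini's theorem yields

$$\begin{aligned}
\int_0^\infty a_Tg_\theta\nu_\rho\,dt
&=J_{\rho,\theta}+\int_0^T\delta e^{\delta s}\int_s^\infty g_\theta\nu_\rho\,dt\,ds\\
&\le V+\eta e^{\delta T}+L\delta\int_0^Ta_Tw\nu_\rho\,dt.
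\end{aligned} \tag{13}$$

The last terms of (7) and (13) are identical. Combining the two inequalities, we obtain

$$\int_0^\infty a_Tw\nu_\rho\,dt\le M+\frac{\eta}{\gamma}e^{\delta T}. \tag{14}$$

As $a_T=e^{\delta T}$ on $[T,\infty[$, this proves (a).

**Step 2.** For an optimal pair, take $\eta=0$ in (14) and let $T\to\infty$. Monotone convergence gives $N_{\rho'}\le M$. By Assumption 2.2,

$$\frac{d}{dt}\big(e^{-\rho't}|x|^p\big)\le p|x|^{p-1}|\dot x|e^{-\rho't}\le pKw\,e^{-\rho't}\quad\text{a.e.}$$

Integration proves (12). Since $\rho'<\rho$, the function $\beta$ lies in the stated space.

**Step 3.** Assumption 2.3 gives $V\le V_T$. Inserting an optimal pair into the finite horizon cost, and using (a) and (b), we get

$$V_T\le V+(K+|\theta|)Me^{-\delta T}+Le^{-\rho T}\big(1+\beta(T)^p\big).$$

This proves (c). □

For compact control sets, as in [10], we can now describe when a harmless exponential majorant exists stably in the parameters. No rate above $\rho_0$ is excluded here.

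**Corollary 4.1** *Let Assumptions 2.1–2.3 hold with $U$ bounded. For $\rho>\rho_0$ and $\theta\in\mathbb R$ the following are equivalent.*

(i) *$\theta>\theta_*(\rho-)$.*

(ii) *The value is finite for all parameters near $(\rho,\theta)$.*

(iii) *An optimal solution exists for all parameters near $(\rho,\theta)$.*

(iv) *There is $\beta(t)=Ce^{\alpha t}$ with $p\alpha<\rho$ such that adding the constraint $|x|\le\beta$ leaves the value unchanged for all parameters near $(\rho,\theta)$.*

*Proof* Under (i), choose $(\rho',\theta')$ by (11). The relation $\prec$ persists near $(\rho,\theta)$. Testing with a fixed pair in $\mathcal A_{\rho_0}$ shows that $M$ is locally bounded. Theorem 4.2 gives (iii) and (iv).

Clearly (iii) implies (ii). So does (iv), since the constraint bounds the weighted norms for all rates near $\rho$. Finally, (ii) gives $\theta_*\le\theta-\varepsilon$ near $\rho$ for some $\varepsilon>0$, which implies (i). □

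### 4.3 Problems without a Prescribed State Space

In [5, 6] all feasible pairs compete. For this formulation put

$$V^\flat(\rho,\theta):=\inf_{(x,u)\text{ feasible}}\ \liminf_{T\to\infty}\int_0^Tg_\theta\nu_\rho\,dt.$$

**Corollary 4.2** *Under Assumptions 2.1–2.3 there is an at most countable set $E^\flat$ with the following property. Let $\rho>\rho_0$, $\rho\notin E^\flat$, $\theta\in\Theta$, and suppose $V^\flat(\rho,\theta-\varepsilon)>-\infty$ for some $\varepsilon>0$. Then the improper integral of $g_\theta\nu_\rho$ exists in $]-\infty,\infty]$ for every feasible pair and attains its minimum. Its minimizers are exactly the solutions of $(P_{\rho,\theta})$, and Theorem 4.2 applies to them.*

*Proof* Suppose first that $(\rho',\theta')\prec(\rho,\theta)$ and $V^\flat(\rho',\theta')>-\infty$. Then also $V(\rho',\theta')>-\infty$.

For any feasible pair, the continuous function $G(s)=\int_0^sg_{\theta'}\nu_{\rho'}\,dt$ has a lower bound $-C$, depending on the pair. Integration by parts gives

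$$\int_0^Tg_{\theta'}\nu_\rho\,dt=e^{-\delta T}G(T)+\delta\int_0^Te^{-\delta s}G(s)\,ds\ge-C.$$

Since $\theta>\theta'$, it follows that $\int_0^Tg_\theta\nu_\rho\,dt\to+\infty$ for every feasible pair outside $\mathcal A_\rho$. Hence $V^\flat(\rho,\theta)=V(\rho,\theta)>-\infty$. For $\theta\in\Theta$, all the asserted conclusions follow from Theorem 4.2.

In particular, $V^\flat$ satisfies (10). It is also nondecreasing in $\theta$ and nonnegative at $\theta=K$. Steps 1 and 2 of the proof of Theorem 3.1 used only these three properties. Applied to $V^\flat$, they give an at most countable set $E^\flat$ and, under the hypotheses of the corollary, the required point $(\rho',\theta')$. □

### 4.4 Systems That Are Not Stabilizable

Without Assumption 2.3, a generic result survives if the discount rate may depend on time. Let $\mathcal R$ be the open set of all $\rho\in L_\infty(\mathbb R^+)$ with positive essential infimum. For $\rho\in\mathcal R$ define $(P_{\rho,\theta})$ using the density $\nu_\rho(t)=\exp(-\int_0^t\rho\,ds)$.

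**Theorem 4.3** *Let Assumptions 2.1 and 2.2 hold. The parameters $(\rho,\theta)\in\mathcal R\times\Theta$ for which the value is finite but not attained form a set of first Baire category in $\mathcal R\times\mathbb R$.*

*Proof* Put $F_k=\{(\rho,\theta):V(\rho,\theta)\ge-k\}$ for $k\in\mathbb N$. If $(\rho,\theta)\notin F_k$, some admissible pair has cost below $-k$. By dominated convergence, the same pair is admissible and has cost below $-k$ for all nearby $(\tilde\rho,\tilde\theta)$ with $\tilde\rho\ge\rho$. These parameters contain open sets arbitrarily close to $(\rho,\theta)$.

Thus $\operatorname{int}\overline{F_k}\subset F_k$. It follows that $F_k\setminus\operatorname{int}F_k$ lies in the boundary of $\overline{F_k}$ and is nowhere dense.

It remains to prove existence at a point $(\rho,\theta)\in\operatorname{int}F_k$ with finite value and $\theta\in\Theta$. For some $\delta>0$ and all $T\ge0$ we have

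$$(\rho-\delta\mathbf 1_{[0,T]},\ \theta-\delta)\in F_k.$$

The corresponding density is $a_T\nu_\rho$, which has the same admissible set as $\nu_\rho$. Therefore

$$\int_0^\infty a_Tg_\theta\nu_\rho\,dt\ge-k+\delta\int_0^\infty a_Tw\nu_\rho\,dt\qquad\text{on }\mathcal A_\rho.$$

The case $T=0$ bounds the minimizing sequences. Lemmas 2.2 and 3.2 give a solution. □

## 5 Application to a Resource Allocation Model

By Lemma 2.1(a), Assumption 2.3 is automatic for every multisector model $\dot x=\sum_i u_iA_ix$ with $0\in U$, $U$ compact and no state constraint. For one sector the critical penalty can be computed. Consider

$$\int_0^\infty e^{-\rho t}\big[\varphi(u(t))x(t)+r_0(t,x(t),u(t))\big]\,dt\to\min,$$

subject to

$$x\in W_1^1(\mathbb R^+,\nu_\rho),\qquad\dot x=ux,\qquad x(0)=x_0>0,\qquad0\le u\le1.$$

Here $\varphi$ and $r_0$ are continuous and convex in the control. We assume that for each $\varepsilon>0$ there is $C_\varepsilon$ with $|r_0(t,\xi,v)|\le\varepsilon|\xi|+C_\varepsilon$ everywhere. The integrand of [10, 18] corresponds to $\varphi(v)=v-1$ and $r_0=0$. We take $p=1$ to match its growth.

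- Assumptions 2.1 and 2.2 hold with $w=1+|\xi|$.
- Assumption 2.3 holds for every $\rho_0>0$, using the control $0$.

We claim that

$$\theta_*(\rho)=-\varphi(\rho)\quad(0<\rho\le1),\qquad\theta_*(\rho)=-\infty\quad(\rho>1). \tag{15}$$

The second formula follows from $x(t)\le x_0e^t$. Let $\rho\le1$. For an admissible pair, $x\nu_\rho$ and its derivative are integrable, so

$$\int_0^\infty(u-\rho)x\nu_\rho\,dt=-x_0.$$

For each $\varepsilon>0$, convexity provides a number $\sigma$ with $\varphi(v)\ge\varphi(\rho)-\varepsilon+\sigma(v-\rho)$ on $[0,1]$. Hence

$$J_{\rho,\theta}\ge(\varphi(\rho)+\theta-2\varepsilon)\int_0^\infty x\nu_\rho\,dt-C.$$

Conversely, the control equal to $\rho$ on $[0,T]$ and to $0$ afterwards has cost at most $(\varphi(\rho)+\theta+\varepsilon)x_0T+C$, with $C$ independent of $T$. This proves (15). The only exceptional rate is therefore $\rho=1$.

For $\rho<1$ and $\theta=0$ there are three cases.

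- If $\varphi(\rho)>0$, a solution exists. All optimal trajectories satisfy $x(t)\le Ce^{\alpha t}$ with some $\alpha<\rho$, although growth at the rate $1$ is feasible.
- If $\varphi(\rho)<0$, the value is $-\infty$, and every majorant in $L_1(\mathbb R^+,\nu_\rho)$ changes it. The integrand of [10] falls under this case.
- If $\varphi(\rho)=0$, Theorem 4.1(ii) decides, and both outcomes occur. For $\varphi=r_0=0$ every admissible pair is optimal. For $\varphi=0$ and $r_0=1/(1+|\xi|)$, the infimum could be attained only by the inadmissible trajectory $x_0e^t$.

Finally, let $\varphi(0)<0<\varphi(\rho)$. An example is the model with adjustment costs, $\varphi(v)=v-1+cv^2$ with $c\rho^2>1-\rho$. Fix $\eta>0$ and follow an optimal pair up to a large time $s$. Then use $u=1$ until the time $T$ at which $x\nu_\rho=\eta$, and use $u=0$ afterwards.

As $s\to\infty$, the total cost is at most $V(\rho,0)+C\eta+o(1)$, with $C$ independent of $\eta$. The cost on $[T,\infty[$ tends to $\varphi(0)\eta/\rho<0$. Thus (1) fails on every sublevel set above the infimum, although a solution exists.

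## 6 Counterexamples

In this section $p=2$ and the control sets are compact.

**Example 6.1** (Theorem 4.1 can fail at an exceptional rate) Let $U=[0,1]\times[-1,1]$, $x(0)=(1,1)$, and

$$\dot x_1=(u_1+u_2)x_1,\qquad\dot x_2=(u_1+2u_2)x_2,\qquad r=(1-u_1)(1-4x_1^2+2x_2^2).$$

This problem is autonomous and bilinear and has no state constraint. Assumptions 2.1–2.3 hold for every $\rho_0>0$.

Put $z=x_2/x_1$ and $q=e^{-2t}x_1^4/x_2^2$. Then $\dot z=u_2z$ and $\dot q=-2(1-u_1)q$, while $e^{-2t}x_1^2=qz^2$ and $e^{-2t}x_2^2=qz^4$. It follows that

$$J_{2,0}=-1+q(\infty)+\int_0^\infty(1-u_1)\big[e^{-2t}+2q(1-z^2)^2\big]\,dt.$$

If the integral vanishes, then $u_1=1$ a.e. and $q(\infty)=1$. Hence $J_{2,0}>-1$ for every admissible pair.

Now use $u=(1,-1)$ on $[0,k]$, $u=(1,1)$ on $[k,2k]$, and $u=0$ afterwards. This gives $J_{2,0}=-1+e^{-4k}/2$ and $N_2\le3$. So statements (ii) and (iii) of Theorem 4.1 hold at $(\rho,\theta)=(2,0)$, but (i) does not.

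For the next two examples define, for $a\in[1,2]$,

$$Y(t,a,b):=\exp\Big(\frac a{2b}-2\Big|t-\frac1b\Big|\Big)\quad(0<b\le1),\qquad Y(t,a,0):=0.$$

This function is continuous. For $\rho\in[1,2]$ and $b>0$,

$$\int_0^\infty Y^2\nu_\rho\,dt=e^{(a-\rho)/b}\mu(1/b),\qquad \mu(T):=\int_{-T}^\infty e^{-\rho s-4|s|}\,ds. \tag{16}$$

The function $\mu$ increases strictly to $\mu(\infty)\le1$.

**Example 6.2** (Countability in Theorem 3.1 is sharp) Let $\rho_1,\rho_2,\ldots$ be any distinct points of $[1,2]$, and put

$$h(a)=\sum_{j:\,\rho_j\ge a}2^{-j}.$$

Take the state $(a,b,c,y)$, the dynamics $\dot a=\dot b=\dot c=0$ and $\dot y=uy$, the control set $[-2,2]$, and $r=-cy^2$. Let $X(t)$ be given by

$$1\le a\le2,\qquad0\le b\le1,\qquad0\le c\le h(a),\qquad0\le y\le Y(t,a,b).$$

These sets are compact because $h$ is upper semicontinuous. The control $u=-2$ preserves the constraints and does not increase $w$. Hence Assumptions 2.1–2.3 hold with $\rho_0=1/2$. We have

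$$J_{\rho,\theta}=(\theta-c)\int_0^\infty y^2\nu_\rho\,dt+\frac\theta\rho(1+a^2+b^2+c^2).$$

Fix $\rho=\rho_j$ and $\theta=h(\rho_j)-2^{-j}\ge0$. If $a>\rho$, then $c\le\theta$ and $J_{\rho,\theta}\ge0$. If $a\le\rho$, then (16) gives $J_{\rho,\theta}\ge-1$. So the functional is bounded below.

Consider the pairs with $a=\rho$, $b=1/k$, $c=h(\rho)$ and $y=Y$. They are bounded and converge locally, hence weakly, to the pair with $b=0$, $y=0$ and $u=2$. Their costs tend to the cost of the limit minus $2^{-j}\mu(\infty)$. The conclusion of Theorem 3.1(c) therefore fails at every $\rho_j$.

**Example 6.3** (Stabilizability cannot be omitted) Take the state $(a,b,c,y_1,y_2)$, the dynamics $\dot a=\dot b=\dot c=0$ and $\dot y_i=u_iy_i$, the control set $[-2,2]^2$, and $r=y_2^2-y_1^2$. Let $X(t)$ be given by

$$1\le a\le2,\quad0\le b\le1,\quad a^2+b^2+c^2=9,\quad y_1=Y(t,a,b),\quad y_2=Y(t,a,b/2).$$

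Assumptions 2.1 and 2.2 hold. Let $1<\rho<2$ and $|\theta|<1$. For $b=0$ the cost is $10\theta/\rho$. For $b>0$, with $Z=e^{(a-\rho)/b}$, it is

$$J_{\rho,\theta}=\frac{10\theta}\rho-(1-\theta)\mu(1/b)Z+(1+\theta)\mu(2/b)Z^2.$$

Minimizing in $Z$ and using $\mu(1/b)^2/\mu(2/b)<\mu(\infty)$, we find that every admissible pair satisfies

$$J_{\rho,\theta}>\frac{10\theta}\rho-\frac{(1-\theta)^2}{4(1+\theta)}\,\mu(\infty).$$

This bound is approached, with bounded $N_\rho$, by taking

$$Z=\frac{1-\theta}{2(1+\theta)},\qquad a=\rho+b\ln Z,\qquad b\downarrow0.$$

Thus, throughout an open rectangle of parameters, the value is finite and a bounded minimizing sequence exists, but there is no optimal solution.

## 7 Conclusions

For stabilizable problems with the stated convexity and growth properties, and for all but countably many discount rates above $\rho_0$, existence needs no separate condition on the tails of the objective. Boundedness from below gives weak lower semicontinuity, and the dependence of the value on a norm penalty decides solvability. For coercive problems, the majorant imposed in [10] can be derived, and finite horizon values with a suitable terminal cost converge exponentially.

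Two limitations remain. For $\rho\in E$ and $\theta_*(\rho)\le\theta<\theta_*(\rho-)$, our criterion does not decide existence, as Example 6.1 shows. Also, convexity in the control is needed for Lemma 2.2. The estimates (7) and (14) do not use convexity, so they are available for a treatment of nonconvex integrands by relaxation.
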